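# A Short Proof of the Hardness of Updating Generalized Hypertree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized hypertree decomposition (GHD) of a constraint satisfaction problem may become invalid when the problem is modified. Gottlob, Lanzinger, Longo, and Okulmus studied the task of turning a minimum-width GHD into a GHD of no larger width for the modified problem, or reporting that none exists. For five classes of elementary modifications, they showed that this cannot be done in polynomial time unless P = NP. Their argument depends on the details of an intricate earlier reduction from 3-SAT. We give a short, self-contained proof by a direct reduction from Set Splitting. One hypergraph serves all five classes, and each class needs a single modification. In particular, deciding whether the width stays at most 2 is NP-hard even when the given minimum-width GHD has width 2 and at most three nodes.

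## 1 Introduction

The structure of a constraint satisfaction problem (CSP) is described by a hypergraph, with a vertex for each variable and an edge for each constraint scope. Given a *generalized hypertree decomposition (GHD)* of bounded width for this hypergraph, the CSP can be solved in polynomial time [6]. Finding such a decomposition is difficult. Deciding whether the *generalized hypertree width* (ghw) is at most $k$ was shown to be NP-hard first for $k\ge 3$ [7] and later for $k=2$ [1, 5].

One may hope that a known decomposition helps when the CSP changes only slightly. Gottlob, Lanzinger, Longo, and Okulmus [4] formalized this question as the problem SearchUpdateGHD. Assuming P ≠ NP, they ruled out polynomial-time algorithms for five kinds of change: adding a variable, adding or deleting a constraint, and adding or deleting an equality between variables.

Their proof works inside the reduction of [1, 5] from 3-SAT. That reduction uses two gadgets to force a long path in every decomposition of width 2. It then analyzes the bags on this path and finds a satisfying assignment by a pigeonhole argument over linearly many repetitions of the formula. The proof in [4] adds an argument for each class of modifications. For three classes, this requires a sequence of updates and control of the width of every intermediate hypergraph.

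We replace both the underlying reduction and its adaptation to updates. Our contributions are the following.

- We reduce Set Splitting to checking $\mathrm{ghw}\le 2$. There are no end gadgets, and we never determine the shape of an unknown decomposition. One argument about a cycle of length four replaces the path analysis and the pigeonhole step.
- We show that the resulting hypergraph becomes trivial to decompose after a change involving one particular vertex. This yields the theorem of [4] for all five classes, with one modification each.
- As a consequence, the decision version of the update problem is NP-hard under many-one reductions for all five classes. The argument of [4] does not directly give this for the three classes treated there by sequences of updates.

Several ingredients come from earlier work. From [1, 5] we take the two matched copies of a ground set, the two sequences of counter vertices, the complementary sets that force edges to be used in pairs, and the repeated tests by edges that omit one vertex. Four-cycles between two cliques were used by Yannakakis [9] for the minimum fill-in problem. The plan of undoing a modification to reach an easy instance, for example by adding one large edge, is from [4]. The only result we use without proof is the NP-completeness of Set Splitting.

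Section 2 fixes notation and proves two standard lemmas. Section 3 states the update problem and the theorem, which is proved in Section 4. We conclude in Section 5.

## 2 Preliminaries

### 2.1 Hypergraphs and Set Splitting

A *hypergraph* $G$ consists of a finite set $V(G)$ of vertices and a set $E(G)$ of non-empty subsets of $V(G)$, called edges. Every vertex is assumed to lie in an edge. We write $G+e$ for the result of adding the edge $e$, together with any new vertices it contains, and $G-e$ for the result of deleting $e$.

An instance of *Set Splitting* consists of a finite set $X$ and subsets $C_1,\dots,C_m\subseteq X$. It asks for a *splitting set*, that is, a set $Z\subseteq X$ such that each $C_t$ intersects both $Z$ and $X\setminus Z$. Deciding whether a splitting set exists is NP-complete ([8]; see also [2, problem SP4]). We assume $m\ge2$ and $|C_t|\ge 2$ for all $t$, since the other instances are trivial.

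### 2.2 Generalized Hypertree Decompositions

A *GHD* of $G$ is a tree $T$ in which each node $u$ has a *bag* $B_u\subseteq V(G)$ and a *cover* $\lambda_u\subseteq E(G)$, subject to three conditions:

1. each edge of $G$ is contained in some bag;
2. for each vertex $v$, the nodes whose bags contain $v$ form a subtree $T(v)$;
3. each bag $B_u$ is contained in the union of the edges in $\lambda_u$.

The *width* of the GHD is $\max_u|\lambda_u|$, and $\mathrm{ghw}(G)$ is the least width of a GHD of $G$.

Given a GHD, we say that two vertices *meet* if some bag contains both. In particular, vertices of a common edge meet. The first lemma records two classical properties of subtrees of a tree (cf. [3]).

**Lemma 2.1.** *Every GHD has the following properties.*

*(a) Every set of pairwise meeting vertices is contained in a bag.*

*(b) If each of $v_1,v_3$ meets each of $v_2,v_4$, then $v_1$ meets $v_3$ or $v_2$ meets $v_4$.*

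*Proof.* (a) Root $T$. Choose $v$ in the set so that the top node $u$ of $T(v)$ is as deep as possible. For any other $w$ in the set, $T(w)$ contains a node of $T(v)$, and its own top node is no deeper than $u$. The path between these two nodes passes through $u$, so $w\in B_u$.

(b) If $T(v_1)$ and $T(v_3)$ are disjoint, some edge of $T$ separates them. Each of $T(v_2)$ and $T(v_4)$ intersects both, and therefore contains that edge. ∎

**Lemma 2.2.** *Let $e$ be a subset of an edge $g$ of $G$, and let $\star$ be a new vertex. Then $G+(e\cup\{\star\})$ has the same ghw as $G$, and any GHD of $G$ extends to it, with the same width, by adding one leaf.*

*Proof.* Attach a leaf with bag $e\cup\{\star\}$, covered by the new edge, to a node whose bag contains $g$. Conversely, given a GHD of the larger hypergraph, delete $\star$ from all bags and replace the new edge by $g$ in all covers. ∎

## 3 The Update Problem

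### 3.1 Elementary Modifications

We consider the following classes of modifications from [4].

- **AddVar** inserts a new vertex into a non-empty set of edges.
- **AddConstr** adds a new edge.
- **DelConstr** deletes an edge.
- **AddEq** merges a set of vertices into one vertex, which replaces them in every edge.
- **DelEq** splits a vertex into a set of vertices and distributes its edges among them.

We need only the most restricted form of the last two classes. We merge two vertices that share no edge, and we split a vertex into two so that each of its edges receives exactly one of them.

### 3.2 The Complexity of Updates

For a class $\Delta$ of modifications, the problem introduced in [4] is as follows.

> **SearchUpdateGHD($\Delta$)**
>
> *Instance:* A hypergraph $G$, a modification $\delta\in\Delta$, and a GHD of $G$ of width $\mathrm{ghw}(G)$.
>
> *Output:* A GHD of $\delta(G)$ of width at most $\mathrm{ghw}(G)$, or "no" if there is none.

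The first assertion below is Theorem 3.6 of [4]. The second is the stronger form that we prove.

**Theorem 3.1.** *Let $\Delta$ be any of AddEq, DelEq, AddVar, AddConstr, and DelConstr. Unless P = NP, SearchUpdateGHD($\Delta$) has no polynomial-time algorithm. Moreover, deciding whether an instance satisfies $\mathrm{ghw}(\delta(G))\le\mathrm{ghw}(G)$ is NP-hard under many-one reductions, even if $\mathrm{ghw}(G)=2$ and the given GHD has at most three nodes.*

*Proof idea.* We construct a hypergraph $H$ that has width at most 2 exactly when a given instance of Set Splitting has a solution. Two edges of $H$ cover all its vertices except one, called $s_0$. Thus $H$ becomes easy to decompose if we delete $s_0$, add an edge that covers $s_0$ conveniently, or detach $s_0$ from one particular edge. Each of the five classes can undo one of these changes. The next section gives the full proof.

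## 4 Proof of Theorem 3.1

### 4.1 Reducing Set Splitting to Width 2

Fix an instance $X,C_1,\dots,C_m$. We list the sets twice, putting $C_{m+t}=C_t$ for $1\le t\le m$, and we let $N=2m+1\ge 5$. For each $x\in X$ we introduce a copy $x'$, and for $U\subseteq X$ we write $U'=\{x'\mid x\in U\}$.

The vertex set $V$ of $H$ is the disjoint union of

$$
L=X\cup\{a_0,\dots,a_N\},\qquad R=X'\cup\{b_0,\dots,b_N\},\qquad S=\{s_0,\dots,s_{N+1}\}.
$$

We call the vertices of $S$ *selectors*. For each *step* $t\in\{0,\dots,N\}$, let $S_t=\{s_t,s_{t+1}\}$ and

$$
P_t=(S\setminus S_t)\cup X\cup\{a_t,\dots,a_N\},\qquad Q_t=S_t\cup X'\cup\{b_0,\dots,b_t\}.
$$

The hypergraph $H$ has four kinds of edges.

- **(E1)** The *left edges of step $t$* are the sets $P_t\setminus\{x\}$ with $x\in C_t$ if $1\le t\le 2m$, and the set $P_t$ if $t\in\{0,N\}$.
- **(E2)** The *right edges of step $t$* are the sets $Q_t\setminus\{x'\}$ with $x\in C_t$ if $1\le t\le 2m$, and the set $Q_t$ if $t\in\{0,N\}$.
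- **(E3)** The sets $L\cup\{s\}$ and $R\cup\{s\}$ are edges for all $s\in S$.
- **(E4)** The pairs $\{x,x'\}$ with $x\in X$ and the pairs $\{b_i,a_j\}$ with $0\le i\le j\le N$ are edges.

Clearly $H$ can be built in polynomial time. Edges of the four kinds contain exactly $N$, $2$, $1$, and $0$ selectors, respectively.

**Lemma 4.1.** *Let $1\le t\le 2m$. Neither $S\cup\{a_t,b_t\}\cup C_t$ nor $S\cup\{a_t,b_t\}\cup C_t'$ is contained in a union of at most two edges of $H$.*

*Proof.* Let $e,f$ be edges with $S\cup\{a_t,b_t\}\subseteq e\cup f$ and $b_t\in f$. Then $f$ is not a left edge, so it has at most two selectors. Hence $e$ has at least $N$ selectors and is a left edge, say of step $r$. This forces $S_r\subseteq f$, so $f$ is a right edge of step $r$.

Now $b_t\in f$ gives $t\le r$. Since $a_t\notin f$, we have $a_t\in e$, which gives $r\le t$. Therefore $e=P_t\setminus\{x\}$ and $f=Q_t\setminus\{y'\}$ for some $x,y\in C_t$, and $e\cup f$ contains neither $x$ nor $y'$. ∎

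**Lemma 4.2.** *A splitting set exists if and only if $\mathrm{ghw}(H)\le2$.*

*Proof.* Let $Z$ be a splitting set and $Y=X\setminus Z$. Take a path with nodes $0,\dots,N$ and bags

$$
B_t=S\cup\{a_t,\dots,a_N\}\cup\{b_0,\dots,b_t\}\cup
\begin{cases}
X\cup Z' & \text{if } t=0,\\
Y\cup Z' & \text{if } 1\le t\le 2m,\\
Y\cup X' & \text{if } t=N.
\end{cases}
$$

We check the three conditions of a GHD.

1. Each edge in (E1)–(E3) lies in $L\cup S\subseteq B_0$ or in $R\cup S\subseteq B_N$. The pair $\{x,x'\}$ lies in $B_0$ if $x\in Z$ and in $B_N$ if $x\in Y$. For $i\le j$, the pair $\{b_i,a_j\}$ lies in $B_i$.
2. As $t$ increases, $B_t\cap L$ shrinks and $B_t\cap R$ grows, while $S$ is in every bag. So each vertex occupies a subpath.
3. We always have $B_t\subseteq P_t\cup Q_t$, which gives a cover for $t\in\{0,N\}$. For any other $t$, pick $z\in C_t\cap Z$ and $y\in C_t\cap Y$. Neither $z$ nor $y'$ is in $B_t$, so the edges $P_t\setminus\{z\}$ and $Q_t\setminus\{y'\}$ cover $B_t$.

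Conversely, take any GHD of $H$ of width at most 2. By (E3), the vertices of $L$ meet pairwise, so do those of $R$, and each selector meets all of $L\cup R$. Any two selectors also meet. Indeed, they occur in at most four of the $N+1\ge6$ sets $S_r$, so they share a left edge.

Let $1\le t\le 2m$. By (E4), $a_t$ meets $b_t$. If $b_t$ met every element of $C_t$, then the vertices of $S\cup\{a_t,b_t\}\cup C_t$ would meet pairwise. They would lie in one bag by Lemma 2.1(a), contradicting Lemma 4.1. The same reasoning applies to $a_t$ and $C_t'$. Hence there are $x_t,y_t\in C_t$ such that

$$
x_t \text{ does not meet } b_t \qquad\text{and}\qquad y_t' \text{ does not meet } a_t. \tag{1}
$$

We claim that $x_i\ne y_j$ whenever $i\le j$. Suppose that $x_i=y_j=x$, and consider the cycle

$$
x,\quad x',\quad b_i,\quad a_j.
$$

Consecutive vertices meet, because $\{x,x'\}$ and $\{b_i,a_j\}$ are edges, $x',b_i\in R$, and $a_j,x\in L$. By Lemma 2.1(b), $x$ meets $b_i$ or $x'$ meets $a_j$. Both alternatives contradict (1), which proves the claim.

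Let $Z=\{x_1,\dots,x_m\}$. For each $t\le m$, this set contains $x_t\in C_t$. By the claim, it omits $y_{m+t}\in C_{m+t}=C_t$. So $Z$ is a splitting set. ∎

### 4.2 From the Reduction to Updates

Since $P_0=L\cup(S\setminus\{s_0,s_1\})$, two edges of $H$ cover everything but $s_0$:

$$
V\setminus\{s_0\}=P_0\cup(R\cup\{s_1\}). \tag{2}
$$

This gives three variants of $H$ with explicit GHDs of width 2.

- Let $H^+=H+(R\cup\{s_0,s_1\})$. It has a GHD with the single bag $V$, covered by $P_0$ and the added edge.
- Let $H^\circ$ arise from $H$ by deleting $s_0$ from the vertex set and from all edges. It has a GHD with the single bag $V\setminus\{s_0\}$, covered as in (2).
- Let $H^-=H-(R\cup\{s_0\})$. It has a GHD with two adjacent bags: $V\setminus\{s_0\}$, covered as in (2), and $P_0\cup Q_0$, covered by $P_0$ and $Q_0$. Indeed, every edge of $H^-$ that contains $s_0$ is either $Q_0$ or a subset of $L\cup S$, and so lies in the second bag.

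Table 1 lists one update instance for each class, where $\star$ is a new vertex.

**Table 1.** The five update instances.

| Class | $G$ | Modification $\delta$ | $\delta(G)$ |
|---|---|---|---|
| DelConstr | $H^+$ | delete the edge $R\cup\{s_0,s_1\}$ | $H$ |
| DelEq | $H^+$ | split $s_0$ into $s_0$ and $\star$, giving $\star$ only the edge $R\cup\{s_0,s_1\}$ | $H+(R\cup\{s_1,\star\})$ |
| AddVar | $H^\circ$ | put $s_0$ back into its edges | $H$ |
| AddConstr | $H^-$ | add the edge $R\cup\{s_0\}$ | $H$ |
| AddEq | $H^-+(R\cup\{\star\})$ | merge $\star$ into $s_0$ | $H$ |

*Proof of Theorem 3.1.* Take $G$ and $\delta$ from the row of Table 1 for $\Delta$.

*The modification is valid.* Since edges are sets, we check that no two of them coincide by accident. The set $R\cup\{s_0,s_1\}$ is not an edge of $H$, because the only edge with exactly these selectors is $Q_0$, which omits $b_N$. Deleting $s_0$ from an edge of $H$ that contains it leaves $L$, $R$, $X'\cup\{b_0,s_1\}$, or a set with $N-1$ selectors. None of these is an edge of $H$, so distinct edges of $H$ stay distinct in $H^\circ$. Thus $\delta\in\Delta$, and $\delta(G)$ is as listed.

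*A minimum-width GHD of $G$ is available.* We gave GHDs of width 2 with at most two nodes for $H^+$, $H^\circ$, and $H^-$. In the last row, Lemma 2.2 with $g=R\cup\{s_1\}$ extends the GHD of $H^-$ by one leaf.

To see that width 2 is optimal, take distinct $x,y\in X$. Consecutive vertices of the cycle $x,x',y',y$ share an edge of $G$. By Lemma 2.1(b), every GHD of $G$ has a bag containing $\{x,y'\}$ or $\{x',y\}$. No edge of $G$ contains either pair, so $\mathrm{ghw}(G)=2$.

*The update decides Set Splitting.* We have $\mathrm{ghw}(\delta(G))=\mathrm{ghw}(H)$. This follows from Lemma 2.2 for DelEq, and in the other rows $\delta(G)=H$. By Lemma 4.2,

$$
\mathrm{ghw}(\delta(G))\le\mathrm{ghw}(G)\quad\Longleftrightarrow\quad\text{a splitting set exists}.
$$

The hypergraph $G$, its GHD, and $\delta$ are computable in polynomial time, so this is the required many-one reduction. An algorithm for SearchUpdateGHD($\Delta$) answers "no" on this instance exactly when there is no splitting set. If it runs in polynomial time, then P = NP. ∎

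### 4.3 Larger Widths

Although it is not needed for Theorem 3.1, padding with a clique extends the result to every constant width above 2.

**Corollary 4.3.** *For each of the five classes and every fixed $k\ge2$, deciding whether $\mathrm{ghw}(\delta(G))\le\mathrm{ghw}(G)$ is NP-hard on instances of the update problem with $\mathrm{ghw}(G)=k$.*

*Proof.* Let $W$ be the union of disjoint sets $W_1,\dots,W_{k-2}$, each consisting of $2k+1$ new vertices. Add to $H$ the edges $W_i$ and all pairs $\{w,v\}$ with $w\in W$ and $v\in(V\cup W)\setminus\{w\}$. Form the instances of Table 1 from this larger hypergraph. The AddVar row remains valid because the singletons $\{w\}$ are not among its edges. Each GHD constructed above becomes a GHD of width $k$ when we add $W$ to every bag and all $W_i$ to every cover.

Both lower bounds above rest on a set $K\subseteq V$ of pairwise meeting vertices that cannot be covered by $c$ of the old edges. Here $c=2$ in Lemma 4.2, and $c=1$ in the proof that $\mathrm{ghw}(G)\ge 2$. Now $K\cup W$ lies in a bag by Lemma 2.1(a). Suppose that this bag has a cover with at most $k-2+c\le k$ edges. The cover includes each $W_i$, since any other edge has at most two vertices in $W_i$. The remaining edges, at most $c$ of them, cover $K$. A new pair contains at most one vertex of $K$ and can be replaced by an old edge, which gives a contradiction. So both lower bounds increase by $k-2$, and the reduction is otherwise unchanged. ∎

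## 5 Conclusion and Future Work

We derived the hardness of updating GHDs from Set Splitting, using one construction and one modification per class. The proof also shows why an optimal decomposition need not help with an update. It may consist of one to three large bags that carry no information about a splitting set.

Our hypergraphs have large edges with large intersections. Large intersections are unavoidable at constant width unless P = NP, since bounded intersections make checking $\mathrm{ghw}\le k$ tractable for fixed $k$ [1, 5]. It would be interesting to know whether natural conditions on the given decomposition, beyond minimum width, make some of the five update problems tractable.
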